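\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\obj}{\mathrm{obj}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sur}{\mathsf{sur}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Approximating Chromatic Correlation Clustering\\ without the Probability Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Weighted Chromatic Correlation Clustering}, the weights of each edge sum to one. Under this probability constraint, an edge cannot be fully satisfied by each of two colors. We ask how well the problem can be approximated when an edge may accept any number of colors, and each vertex may also restrict the color of its cluster.

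We show that the integrality gap of the chromatic cluster LP then becomes exactly $2$. Nevertheless, we give a $1.48$-approximation algorithm. It rounds a stronger LP of polynomial size, uses no preclustering, and is analyzed without computer assistance. As special cases, it improves the ratios $2+\varepsilon$ for the weighted chromatic problem, $18/11+\varepsilon$ for the unweighted one, and $1.92+\varepsilon$ for seeded correlation clustering.
\end{abstract}

\section{Introduction}
The input of \textsc{Correlation Clustering} (CC) is a complete graph with ``$+$'' and ``$-$'' edges. The task is to partition its vertices, paying one for each ``$+$'' edge that is cut and each ``$-$'' edge that is not~\cite{BBC}. Progress on this problem has come mostly from LP rounding~\cite{ACN,CLN,CLLN}. Cao, Cohen-Addad, Lee, Li, Newman, and Vogl~\cite{Cao} introduced the \emph{cluster LP} and obtained a ratio of $1.485+\varepsilon$, which Garc\'ia-Soriano and Schohn~\cite{GS} improved to $1.3865+\varepsilon$. Recently, Azizeddin and Kipouridis~\cite{AK} proved that the integrality gap of this LP is $4/3$, and went slightly below that ratio with a semidefinite program. These three analyses are computer-assisted.

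In \textsc{Chromatic Correlation Clustering} (CCC)~\cite{Bonchi}, the ``$+$'' edges and the clusters have colors, and a ``$+$'' edge is satisfied only inside a cluster of its own color. Fan, Lee, and Lee~\cite{FLL} rounded a \emph{chromatic cluster LP} to obtain a ratio of $18/11+\varepsilon$. Using the same LP, Abbasi, An, Byrka, Lee, and Shin~\cite{Abbasi} gave a $(2+\varepsilon)$-approximation for the weighted version (WCCC). There, an edge $e$ has a weight $w^\ell(e)$ for each color $\ell$ and a weight $w^-(e)$, subject to the \emph{probability constraint} $w^-(e)+\sum_\ell w^\ell(e)=1$.

The probability constraint has two effects. First, it makes joining an edge compete with separating it: $w^-(e)+w^\ell(e)\le 1$ for every $\ell$. Some condition of this kind is necessary. Otherwise an edge can be made free, which gives CC on general graphs, and this has no constant-factor approximation under the Unique Games Conjecture~\cite{DEFI,CKKRS}. Second, it makes the colors compete with each other. It therefore cannot express, say, that two people who share three languages are content in a group that uses any one of them. Is this second restriction needed for a good approximation?

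In this paper, we show that the chromatic cluster LP depends on it, but that a ratio well below $2$ does not. We keep only the first restriction, and we also give each vertex a list of permitted colors. We call the resulting problem \textsc{List Chromatic Correlation Clustering} (LCCC). It differs from the multi-label problem of~\cite{Bonchi}, in which clusters receive sets of colors. If each edge accepts $t$ colors, the chromatic cluster LP can have gap $2-\frac{2}{t+2}$, so the factor-$2$ rounding of~\cite{Abbasi} is the best possible for LCCC (Theorem~\ref{thm:gap}). Our main result is a $1.48$-approximation algorithm for LCCC (Theorem~\ref{thm:main}). This ratio is below the gap for every $t\ge2$.

The result improves on the ratios above for CCC and WCCC. It also covers \emph{seeded} CC, in which no cluster may contain two vertices from a given set. For that problem, the best ratio we know of is $1.92+\varepsilon$~\cite{GS}. It does not improve the ratio for CC itself.

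Our relaxation is the sub-cluster LP of~\cite{Cao,Abbasi}, with the preclustering constraints removed and one inequality added for each triple of vertices. That inequality is known. It holds in the Sherali--Adams relaxation of~\cite{CLN}, and Fan et al.~\cite{FLL} discuss it but leave it out of their chromatic LP. The rounding runs the cluster-based algorithm for a Poisson number of steps and then pivots, a schedule due to Azizeddin and Kipouridis~\cite{AK}. The analysis uses edge budgets~\cite{CLLN,Cao} and variance charging~\cite{GS}.

Two steps need new arguments. The pivot rules of~\cite{Cao,GS,AK} add vertices from outside the sampled cluster. This is not safe in LCCC, where such a vertex or its edges may reject the sampled color. Our rule only removes vertices, and the triple inequality makes up for the loss. Moreover, the structural lemmas behind the preclustering of~\cite{Abbasi} fail for LCCC. We replace them by a variant of rounding by conditioning~\cite{BRS,RT} whose error is bounded directly by the LP value.

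\section{Problem definitions}\label{sec:def}
An instance of LCCC consists of a complete graph $(V,E)$ on $n$ vertices, an explicitly given set $L$ of colors, a nonempty list $L_v\subseteq L$ for each vertex $v$, and nonnegative weights satisfying
\[
w^-(e)+w^\ell(e)\le 1\qquad\forall e\in E\ \ \forall\ell\in L.
\]
A solution is a partition $\mathcal C$ of $V$ with a coloring $\chi:\mathcal C\to L$ such that $\chi(C)\in L_v$ whenever $v\in C$. An edge has $\cost(e):=1-w^{\chi(C)}(e)$ if it lies inside a cluster $C$, and $\cost(e):=w^+(e):=1-w^-(e)$ otherwise. We minimize $\sum_e\cost(e)$.

WCCC is the case where the probability constraint holds and all $L_v=L$, and CCC is its restriction to integral weights. For seeded CC with a nonempty seed set $R$, take $L:=R$, let $L_v:=\{v\}$ for $v\in R$, and let $L_v:=L$ otherwise. Each ``$+$'' edge has $w^\ell=1$ for all $\ell$, and each ``$-$'' edge has $w^-=1$.

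Both relaxations below provide numbers $y^\ell_e\ge0$ with $y_e:=\sum_\ell y^\ell_e\le1$, where $y^\ell_e$ indicates that $e$ is inside a cluster colored $\ell$. We write
\[
x_e:=1-y_e,\qquad m_e:=\sum_{\ell}\big(w^+(e)-w^\ell(e)\big)y^\ell_e,\qquad \lp_e:=w^+(e)x_e+w^-(e)y_e+m_e .
\]
The objective function is $\obj(y):=\sum_e\lp_e$. Note that
\begin{equation}\label{eq:basic}
0\le m_e\le w^+(e)\quad\text{and}\quad x_ey_e\le\min\{x_e,y_e\}\le\lp_e\le1.
\end{equation}
All constants hidden by $O(\cdot)$ are absolute.

\section{Chromatic cluster LPs}\label{sec:lp}
This section determines the gap of the known relaxation and then defines a stronger one.

\textbf{The chromatic cluster LP.}
This LP has a variable $z^\ell_S\ge0$ for each nonempty $S\subseteq V$ and each $\ell\in\bigcap_{v\in S}L_v$. It requires $\sum_{\ell,S\ni v}z^\ell_S=1$ for all $v$, and it minimizes $\obj(y)$ for $y^\ell_e:=\sum_{S\supseteq e}z^\ell_S$.

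\begin{theorem}\label{thm:gap}
The integrality gap of the chromatic cluster LP for LCCC is exactly $2$. For every $t\ge1$, it is at least $2-\frac2{t+2}$ on instances with integral weights, $L_v=L$ for all $v$, and $\sum_\ell w^\ell(e)\le t$ for all $e$.
\end{theorem}
\begin{proof}
The upper bound is the argument of~\cite{Abbasi}. Repeatedly draw $(S,\ell)$ with probability proportional to $z^\ell_S$, and make the unclustered part of $S$ a cluster colored $\ell$. The sets meeting $e$ have total weight $1+x_e$, and the first of them to be drawn decides $e$. Hence $\E[\cost(e)]=(2w^+(e)x_e+w^-(e)y_e+m_e)/(1+x_e)\le2\,\lp_e$.

For the lower bound, let $V=L=\{1,\dots,t+2\}$, $w^-\equiv0$, and $w^\ell(e):=\I[\ell\notin e]$. Setting $z^\ell_{V\setminus\{\ell\}}:=\frac1{t+1}$ for each $\ell$ gives $\lp_e=\frac1{t+1}$, for a total of $\frac{t+2}2$. A solution with one cluster costs $t+1$. Every other solution cuts at least $t+1$ edges.
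\end{proof}

This instance also shows what goes wrong with preclustering. For large $t$, each $V\setminus\{\ell\}$ is an almost perfect cluster, and it would be accepted as a precluster. Yet every partition $\{V\setminus\{\ell\},\{\ell\}\}$ is optimal, so optimal solutions need not keep a precluster intact or keep its color.

\textbf{The strengthened LP.}
Fix an integer $k\ge1$. For $\ell\in L$, $s\in[n]$, and $A\subseteq V$ with $1\le|A|\le k+2$, the variable $y^{\ell,s}_A$ indicates that $A$ is contained in a cluster of color $\ell$ and size $s$. Let $y^\ell_A:=\sum_sy^{\ell,s}_A$ and $y_A:=\sum_\ell y^\ell_A$. We minimize $\obj(y)$ subject to
\begin{align}
&y_v=1\ \text{ and }\ y^\ell_v=0,&&\forall v\in V\ \forall\ell\notin L_v,\label{c:one}\\
&\textstyle\sum_{v\in V}y^{\ell,s}_{A\cup\{v\}}=s\,y^{\ell,s}_A,&&\forall\ell\ \forall s\ \forall A:1\le|A|\le k+1,\label{c:size}\\
&\textstyle y^{\ell,s}_{A,A'}:=\sum_{X\subseteq A'}(-1)^{|X|}y^{\ell,s}_{A\cup X}\ge0,&&\forall\ell\ \forall s\ \forall A\ne\emptyset\ \forall A':|A\cup A'|\le k+2,\label{c:sa}\\
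&y_{uv}+y_{uv'}+y_{vv'}-2y_{uvv'}\le1,&&\forall\text{ distinct }u,v,v'\in V.\label{c:triple}
\end{align}
Here $y^{\ell,s}_{A,A'}$ indicates a cluster that contains $A$ and avoids $A'$. Constraint~\eqref{c:triple} says that at most one cluster contains two or more vertices of a triple. The fractional solution in Theorem~\ref{thm:gap} violates it, with left-hand side $\frac{t+2}{t+1}$. The LP is a relaxation of LCCC and has size $|L|\,n^{O(k)}$.

\begin{theorem}\label{thm:main}
For a sufficiently large constant $k$, any feasible solution $y$ to the strengthened LP can be rounded in expected polynomial time to a solution of expected cost at most $1.48\,\obj(y)$. In particular, LCCC, WCCC, CCC, and seeded CC have randomized $1.48$-approximation algorithms.
\end{theorem}

We fix a feasible solution $y$ for the rest of the paper.

\section{Sampling colored clusters}\label{sec:sampling}
We need two procedures that turn $y$ into random colored sets. Both condition $y$ on a few vertices and then round independently.

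\textbf{States.}
A \emph{state} is a tuple $\sigma=(\ell,s,A,A')$ with $y^{\ell,s}_{A,A'}>0$. Its marginals are
\[
\mu(v):=y^{\ell,s}_{A\cup\{v\},A'}\big/y^{\ell,s}_{A,A'},\qquad \mu(v,v'):=y^{\ell,s}_{A\cup\{v,v'\},A'}\big/y^{\ell,s}_{A,A'}.
\]
We use the former only when $|A\cup A'|\le k+1$, and the latter only when $|A\cup A'|\le k$. By~\eqref{c:sa}, the numbers $\mu(v),\mu(v'),\mu(v,v')$ are the moments of a pair of $\{0,1\}$-valued random variables. Define
\[
\Cov(v,v'):=\mu(v,v')-\mu(v)\mu(v'),\qquad\Var(v):=\Cov(v,v),\qquad\Gamma(v,v'):=\frac{\Cov(v,v')^2}{\Var(v)},
\]
with $0/0:=0$. Constraint~\eqref{c:size} gives
\begin{equation}\label{eq:size}
\textstyle\sum_v\mu(v)=s,\qquad\sum_{v'}\mu(v,v')=s\,\mu(v),\qquad\sum_{v'}\Cov(v,v')=0.
\end{equation}
To \emph{round} a state is to select each $v$ independently with probability $\mu(v)$ and color the selected set $\ell$. By~\eqref{c:one} and~\eqref{c:sa}, every selected vertex has $\ell$ in its list.

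To \emph{probe} $v$ is to add $v$ to $A$ with probability $\mu(v)$, and to $A'$ otherwise. A \emph{mixed step} chooses $v$ with probability $\mu(v)/s$ and tosses a fair coin. On heads it probes $v$, and on tails it adds $v$ to $A$.

\begin{lemma}\label{lem:step}
Probes and mixed steps preserve the marginals in expectation. For every $v'$, probing $v$ decreases $\Var(v')$ by $\Gamma(v,v')$ in expectation, and a mixed step decreases it by $\frac1{2s}\sum_v\Gamma(v,v')$ in expectation.
\end{lemma}
\begin{proof}
For probes, the first claim follows from $y^{\ell,s}_{A,A'}=y^{\ell,s}_{A\cup\{v\},A'}+y^{\ell,s}_{A,A'\cup\{v\}}$. For the tails outcome, it follows from~\eqref{c:size}. The expected decrease of $\Var(v')=\mu(v')-\mu(v')^2$ is therefore the expected square of the change in $\mu(v')$.

Nothing changes if $\Var(v)=0$. Otherwise the change is $\Cov(v,v')/\mu(v)$ when $v$ joins $A$, and $-\Cov(v,v')/(1-\mu(v))$ when $v$ joins $A'$. This gives $\Gamma(v,v')$ for a probe. In a mixed step, $v$ contributes
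\[
\frac{\mu(v)}{2s}\left(\frac{\Cov(v,v')^2}{\mu(v)(1-\mu(v))}+\frac{\Cov(v,v')^2}{\mu(v)^2}\right)=\frac{\Gamma(v,v')}{2s}.\qedhere
\]
\end{proof}

\textbf{The global sampler.}
Let $\nu_0$ be the measure that puts mass $y^{\ell,s}_u/s$ on each state $(\ell,s,\{u\},\emptyset)$. Its total mass $Z$ is at most $n$. Let $\nu_j$ be the result of applying $j$ mixed steps to $\nu_0$, and let $\nu:=\frac1k\sum_{j=0}^{k-1}\nu_j$. The global sampler draws a state from $\nu/Z$ and rounds it.

Write $\int_\ell$ for integration over the states of color $\ell$. By~\eqref{c:size} and Lemma~\ref{lem:step}, we have $\int\mu(v)\,d\nu=1$ and $\int_\ell\mu(v,v')\,d\nu=y^\ell_{vv'}$. For an edge $e=vv'$, let
\[
\tilde y^\ell_e:=\int_\ell\mu(v)\mu(v')\,d\nu,\qquad\tilde y_e:=\sum_\ell\tilde y^\ell_e,\qquad\delta_e:=\int|\Cov(v,v')|\,d\nu .
\]
Then $\sum_\ell|\tilde y^\ell_e-y^\ell_e|\le\delta_e$. The next lemma takes the place of preclustering.

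\begin{lemma}\label{lem:global}
Let $\Lambda:=\sum_ex_ey_e\le\obj(y)$. Then
\[
\text{(a) }\sum_e\delta_e^2\le\frac{2\Lambda}k,\qquad
\text{(b) }\sum_{e:\,y_e>1/2}\delta_e\le\Lambda\sqrt{6/k},\qquad
\text{(c) }\sum_e(\tilde y_e-y_e)\le\frac{2\Lambda}k.
\]
\end{lemma}
\begin{proof}
Let $\Phi_j:=\int s\sum_v\Var(v)\,d\nu_j$. For a fixed $u$, the numbers $y^{\ell,s}_u$ form a probability distribution on the initial states, under which $\mu(v)$ has mean $y_{uv}$. By concavity, $\Phi_0\le\sum_u\sum_{v\ne u}x_{uv}y_{uv}=2\Lambda$. Lemma~\ref{lem:step} gives $\Phi_j-\Phi_{j+1}=\frac12\int\sum_{v,v'}\Gamma(v,v')\,d\nu_j$, where the sum is over all ordered pairs, including $v=v'$. Hence
\begin{equation}\label{eq:potential}
\int\sum_{v,v'}\Gamma(v,v')\,d\nu\le\frac{4\Lambda}k\qquad\text{and}\qquad\int s\sum_v\Var(v)\,d\nu\le2\Lambda.
\end{equation}

For (a), note that $\int\Var(v)\,d\nu\le1$. The Cauchy--Schwarz inequality then gives $\delta_{vv'}^2\le\int\Gamma(v,v')\,d\nu$, and we sum over both orientations of every edge.

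For (c), the last identity of~\eqref{eq:size} gives $\sum_e(\tilde y_e-y_e)=\frac12\int\sum_v\Var(v)\,d\nu$. Since $\Var(v)=\Gamma(v,v)$, the claim follows from~\eqref{eq:potential}.

For (b), let $H_v:=\{v'\ne v\mid y_{vv'}>\frac12\}$. We have
\[
|H_v|\Var(v)\le s\Var(v)+\sum_{v'\in H_v}\big(\mu(v)-\mu(v,v')\big),
\]
because the last sum is nonnegative and, by~\eqref{eq:size}, at least $(|H_v|-s)\mu(v)$. That sum integrates to $\sum_{v'\in H_v}x_{vv'}\le2\sum_{v'\neq v}x_{vv'}y_{vv'}$. Thus $\int\sum_v|H_v|\Var(v)\,d\nu\le6\Lambda$. By Cauchy--Schwarz again, $\sum_v\sum_{v'\in H_v}\delta_{vv'}\le\sqrt{(4\Lambda/k)\cdot6\Lambda}$, and this sum counts each edge twice.
\end{proof}

\textbf{The pivot sampler.}
This procedure receives a pivot $u$ and a set $B\subseteq V\setminus\{u\}$. It starts from the state $(\ell,s,\{u\},\emptyset)$ with probability $y^{\ell,s}_u$. If $B\neq\emptyset$, it draws $j$ uniformly from $\{0,\dots,k-1\}$ and probes $j$ independent uniform vertices of $B$. It then rounds the state and returns the set $C$ of selected vertices in $B\cup\{u\}$, colored $\chi(C):=\ell$. Note that $u\in C$. For $vv'\subseteq B$, let $\delta_{vv'|u}$ be the expectation of $|\Cov(v,v')|$ in the final state.

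\begin{lemma}\label{lem:pivot}
For $v\in B$, we have $\Pr[v\in C,\ \chi(C)=\ell]=y^\ell_{uv}$. For distinct $v,v'\in B$, we have $\sum_\ell|\Pr[vv'\subseteq C,\ \chi(C)=\ell]-y^\ell_{uvv'}|\le\delta_{vv'|u}$. Moreover,
\[
\sum_{vv'\subseteq B}\delta_{vv'|u}\le\frac{|B|}{\sqrt k}\sum_{v\in B}x_{uv}y_{uv}.
\]
\end{lemma}
\begin{proof}
The first two claims hold because probes preserve the marginals in expectation. Let $\Lambda_u:=\sum_{v\in B}x_{uv}y_{uv}$. Initially $\E\sum_{v\in B}\Var(v)\le\Lambda_u$, and each probe decreases this quantity by $\frac1{|B|}\E\sum_{v,v'\in B}\Gamma(v,v')$. The final state therefore satisfies $\E\sum_{v,v'\in B}\Gamma(v,v')\le|B|\Lambda_u/k$ and $\E\sum_{v,v'\in B}\Var(v)\le|B|\Lambda_u$. Cauchy--Schwarz completes the proof.
\end{proof}

\section{Rounding the strengthened LP}\label{sec:rounding}
\textbf{Algorithm description.}
Let $W$ denote the set of unclustered vertices, initially $V$.

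In the \emph{first phase}, we call the global sampler a Poisson number of times, with mean $Z\ln\frac{11}6$. Whenever it returns a set $S$ that meets $W$, we output $S\cap W$ with the sampled color and remove it from $W$.

In the \emph{second phase}, we repeat the following until $W$ is empty.
\begin{enumerate}
\item Give each edge $e\subseteq W$ a fresh independent sign, which is ``$+$'' with probability $w^+(e)$ and ``$-$'' otherwise. Call $e$ \emph{blocked} if its sign is ``$-$'' and $y_e\le\frac13$.
\item Choose $u\in W$ uniformly, and let $B_u:=\{v\in W\setminus\{u\}\mid uv\text{ is not blocked}\}$.
\item Output the colored cluster returned by the pivot sampler on $(u,B_u)$, and remove it from $W$.
\end{enumerate}
The output respects the lists, and the expected running time is polynomial.

\textbf{Budgets.}
Let $\pi^\ell_e:=1-w^\ell(e)/w^+(e)\in[0,1]$, with $\pi^\ell_e:=0$ if $w^+(e)=0$. Then $m_e=w^+(e)\sum_\ell\pi^\ell_ey^\ell_e$. An edge that reaches the second phase receives the budget $b_e:=w^+(e)b^+_e+w^-(e)b^-_e$, where
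\[
b^+_e:=x_e+\tfrac43x_e^2+\tfrac{15}8\textstyle\sum_\ell\pi^\ell_ey^\ell_e\qquad\text{and}\qquad b^-_e:=\min\{3y_e,1\}.
\]
We show that the first phase can afford these budgets and that they pay for the second phase.

\subsection{The first phase}
Let $Q(y):=(6/11)^{2-y}$. The following estimates are proved in Appendix~\ref{app:budget}.

\begin{lemma}\label{lem:budget}
There is a constant $\alpha<1.48$ such that, for all $y\in[0,1]$, with $x:=1-y$ and $Q:=Q(y)$,
\[
\frac{(1-Q)2x}{1+x}+Q\big(x+\tfrac43x^2\big)\le\alpha x,\qquad
\frac{(1-Q)y}{1+x}+Q\min\{3y,1\}\le\alpha y,\qquad
\frac{1-Q}{1+x}+\frac{15}8Q\le\alpha.
\]
\end{lemma}

\begin{lemma}\label{lem:first}
Let $W$ be the set left by the first phase. Then
\[
\E\Big[\sum_{e\not\subseteq W}\cost(e)+\sum_{e\subseteq W}b_e\Big]\le\big(\alpha+O(k^{-1/2})\big)\obj(y).
\]
\end{lemma}
\begin{proof}
A sampled set meets $e$ with probability $(2-\tilde y_e)/Z$. It contains $e$ and has color $\ell$ with probability $\tilde y^\ell_e/Z$. Hence $\Pr[e\subseteq W]=Q(\tilde y_e)$, and otherwise the first set meeting $e$ determines its cost. Define $\tilde m_e$ from $\tilde y$ as $m_e$ was defined from $y$. The expected contribution of $e$ is then $G_e(\tilde y_e,\tilde m_e)$, where
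\[
G_e(\eta,m):=(1-Q(\eta))\,\frac{2w^+(e)(1-\eta)+(1-w^+(e))\eta+m}{2-\eta}+Q(\eta)\,b_e .
\]
Adding the inequalities of Lemma~\ref{lem:budget} with coefficients $w^+(e)$, $w^-(e)$, and $m_e$ gives $G_e(y_e,m_e)\le\alpha\,\lp_e$.

It remains to bound the sampling error. The expression above is a fixed smooth function of $(\eta,m,w^+(e),b_e)\in[0,1]^3\times[0,5]$. Its $\eta$-derivative at the origin is $c_0:=(1-Q(0))/2>0$. Each of $y_e,m_e,w^+(e),b_e$ is $O(w^+(e)+y_e)$, so the $\eta$-derivative at that point is $c_0+O(w^+(e)+y_e)$. We also have $|\tilde y_e-y_e|\le\delta_e$ and $|\tilde m_e-m_e|\le w^+(e)\delta_e$. By Taylor's theorem,
\[
G_e(\tilde y_e,\tilde m_e)-G_e(y_e,m_e)\le c_0(\tilde y_e-y_e)+O(\delta_e^2)+O\big((w^+(e)+y_e)\delta_e\big).
\]
Sum over all edges. Parts (c) and (a) of Lemma~\ref{lem:global} bound the first two terms, and part (b) bounds the third term on the edges with $y_e>\frac12$. The other edges have $w^+(e)+y_e\le3\,\lp_e$. By~\eqref{eq:basic} and part (a), $\sum_e\lp_e\delta_e\le(\sum_e\lp_e)^{1/2}(\sum_e\delta_e^2)^{1/2}\le\sqrt{2/k}\,\obj(y)$.
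\end{proof}

\subsection{The second phase}
Consider one iteration, and fix the signs. For a pivot $u$ and an edge $e=vv'\subseteq W\setminus\{u\}$, let
\[
J^\ell:=y^\ell_{uvv'}\I[e\subseteq B_u],\qquad J:=\textstyle\sum_\ell J^\ell,\qquad D:=y_{uv}\I[v\in B_u]+y_{uv'}\I[v'\in B_u]-2J.
\]
Up to the sampling error, $J$ and $D$ are the probabilities that the cluster contains both endpoints of $e$ and exactly one endpoint, respectively. The \emph{surplus} is the released budget minus the cost:
\[
\sur(u,e):=\begin{cases}b^+_e(J+D)-D-\sum_\ell\pi^\ell_eJ^\ell,&\text{if $e$ has sign $+$,}\\ b^-_e(J+D)-J,&\text{if $e$ has sign $-$.}\end{cases}
\]
Define $\theta_e\ge0$ by $\theta_e^2:=\min\{3x_e^2,\frac23\}$ for a ``$+$'' edge and $\theta_e:=0$ for a ``$-$'' edge. The \emph{charge} is
\[
\ch(u,vv'):=\theta_{uv}\theta_{uv'}(y_{uvv'}-y_{uv}y_{uv'}).
\]
The next lemma is the only place where~\eqref{c:triple} is used. Its proof is in Appendix~\ref{app:triangle}.

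\begin{lemma}\label{lem:triangle}
For every triple $\Delta\subseteq W$ and all signs of its edges, $\sum_{u\in\Delta}\big(\sur(u,\Delta\setminus\{u\})-\ch(u,\Delta\setminus\{u\})\big)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:second}
If the second phase starts from $W$, then $\E\sum_{e\subseteq W}\cost(e)\le\sum_{e\subseteq W}\big(b_e+O(k^{-1/2})\,\lp_e\big)$.
\end{lemma}
\begin{proof}
Consider an iteration, and let $W$ now denote its set of unclustered vertices. An edge inside $W$ is \emph{released} if it meets the output cluster $C$. Conditioned on the pivot $u$, let $R_u$ be the expected sum of $b_e-\cost(e)$ over the released edges, and let $M_u$ be the expected sum of $\lp_e$ over them. Each edge is released exactly once during the phase, so it suffices to prove $\sum_uR_u\ge-O(k^{-1/2})\sum_uM_u$. Let $\err_u:=\E\sum_{e\subseteq B_u}\delta_{e|u}$, where the expectation is over the signs.

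Suppose first that $u\notin e$. The colored cluster is then independent of the sign of $e$. Let a ``$+$'' edge pay $1$ if cut and $\pi^\ell_e$ if joined in color $\ell$, and let a ``$-$'' edge pay $1$ if joined. Averaging this payment over the sign gives $\cost(e)$, and averaging $b^\pm_e$ gives $b_e$. By Lemma~\ref{lem:pivot}, these edges contribute at least $\E\sum_{e\not\ni u}\sur(u,e)-O(\err_u)$ to $R_u$.

Now let $e=uv$, which is always released. If $e$ is not blocked, its expected cost is $\lp_e$, and $b_e-\lp_e\ge\frac43w^+(e)x_e^2$. If it is blocked, its cost is $w^+(e)$ and $x_e\ge\frac23$, so $b_e-w^+(e)\ge\frac7{27}w^+(e)$. Either way, it contributes at least $\frac18w^+(e)\min\{3x_e^2,\frac23\}\ge\frac12\E[\theta_e^2]x_ey_e$.

For fixed signs, the random variable $\sum_{v\in B_u}\theta_{uv}\I[v\in C]$ has nonnegative variance. Expanding this variance with Lemma~\ref{lem:pivot} yields
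\[
\frac12\sum_{v\in W\setminus\{u\}}\theta_{uv}^2x_{uv}y_{uv}\ge-\sum_{e\not\ni u}\ch(u,e)-\sum_{e\subseteq B_u}\delta_{e|u}.
\]
Therefore $R_u\ge\E\sum_{e\not\ni u}(\sur(u,e)-\ch(u,e))-O(\err_u)$. By Lemma~\ref{lem:triangle}, $\sum_uR_u\ge-O(\sum_u\err_u)$.

We finally bound the errors. Let $\beta_e$ be the probability that $e$ is not blocked. It is $1$ if $y_e>\frac13$, and it is $w^+(e)\le\frac32\lp_e$ otherwise. Considering these two cases for the edge $uv'$ shows that, for distinct $u,v,v'$,
\[
\beta_{uv}\beta_{uv'}x_{uv}y_{uv}\le3\big(\beta_{uv'}y_{uv'}\lp_{uv}+\beta_{uv}y_{uv}\lp_{uv'}\big).
\]
Note that $\beta_{uv}y_{uv}=\Pr[u\in C\mid\text{pivot }v]$. Let $\lp(u):=\sum_{v\in W\setminus\{u\}}\lp_{uv}$. By Lemma~\ref{lem:pivot},
\[
\sqrt k\sum_u\err_u\le\sum_u\E\sum_{v,v'\in B_u}x_{uv}y_{uv}\le\sum_u\lp(u)\Big(1+6\sum_{v\ne u}\Pr[u\in C\mid\text{pivot }v]\Big)\le12\sum_vM_v ,
\]
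where the term $1$ accounts for $v=v'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:first} and~\ref{lem:second}, the expected cost is at most $(\alpha+O(k^{-1/2}))\obj(y)$. Since $\alpha<1.48$, a sufficiently large constant $k$ gives the claim.
\end{proof}

\appendix
\section{Deferred analysis from Section~\ref{sec:rounding}}
\subsection{Budgets}\label{app:budget}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The left-hand side of the third inequality is at most $1+\frac78\cdot\frac6{11}<1.478$.

For the second inequality, note that $Q(\frac13)=(6/11)^{5/3}<0.365$. If $y\le\frac13$, the left-hand side is at most $(\frac35(1-Q)+3Q)y\le1.476\,y$. If $y\ge\frac13$, it equals $y\int_0^{\ln(11/6)}e^{-\tau(2-y)}d\tau+Q(y)$, which is convex in $y$. It is at most $1.476\,y$ at $y=\frac13$ and at $y=1$, and hence in between.

For the first inequality, divide by $x$. By compactness, it suffices to show that the resulting continuous function is strictly below $1.48$ on $[0,1]$. This is equivalent to
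\[
6(37x-13)\left(\tfrac{11}6\right)^{1+x}-50(4x^2+7x-3)>0 .
\]
Let $\frac{11}6+cx$ be the line that meets $(\frac{11}6)^{1+x}$ at $x=0$ and $x=\frac{13}{37}$. Its slope satisfies $1.23<c<1.24$. By convexity, the exponential minus the line has the same sign as $37x-13$ on $(0,1]$. The left-hand side is therefore at least
\[
(37x-13)(11+6cx)-50(4x^2+7x-3)=(222c-200)x^2-(78c-57)x+7\ge73x^2-40x+7,
\]
and the last quadratic has negative discriminant.
\end{proof}

\subsection{Triangles}\label{app:triangle}
\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Name the vertices $1,2,3$, and let $e_i$ be the edge opposite to vertex $i$. Write $x_i,y_i,\theta_i$ for the values of $e_i$, and let $\sur_i:=\sur(i,e_i)$, $\ch_i:=\ch(i,e_i)$, and $T:=y_\Delta$. Throughout, $\{i,j,h\}=\{1,2,3\}$. Define
\[
p_i:=y_i-T,\qquad N:=1-T-p_1-p_2-p_3,\qquad D_i:=p_j+p_h,\qquad a_i:=N+p_i.
\]
We have $p_i\ge0$ by~\eqref{c:sa} and $N\ge0$ by~\eqref{c:triple}. Moreover,
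\[
x_i=N+D_i,\qquad T+D_i=1-a_i,\qquad x_i+T=1-p_i,\qquad a_i\le\min\{x_j,x_h\}.
\]

\textbf{Case 1. No edge is blocked.}
Let $P$ be the set of indices of the ``$+$'' edges. If $i\notin P$, then $x_i<\frac23$ and $b^-_{e_i}=1$, so $\sur_i=D_i$.

Let $i\in P$. The color cost $r:=\sum_\ell\pi^\ell_{e_i}y^\ell_\Delta$ is at most $T$ and at most $\sum_\ell\pi^\ell_{e_i}y^\ell_{e_i}$. The terms of $\sur_i$ that involve $\pi$ thus sum to at least
\[
r\big(\tfrac{15}8(1-a_i)-1\big)\ge-\tfrac43a_i^3\,r\ge-\tfrac43a_i^3\,T.
\]
Here we used $\frac43a^3-\frac{15}8a+\frac78\ge0$ for $a\ge0$. Indeed, the minimum is at $a=\sqrt{15/32}<0.7$, where the value is $(7-10a)/8$. Since $x_i(T+D_i)-D_i=NT-D_ip_i$, we obtain
\[
\sur_i\ge NT+\tfrac43x_i^2(T+D_i)-D_ip_i-\tfrac43Ta_i^2(N+p_i).
\]

We redistribute the negative terms and the charges among the edges by four inequalities:
\begin{align*}
\textstyle\sum_iD_ip_i&\le\textstyle\frac34\sum_iD_i^2(x_i+T),&
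\textstyle\sum_ia_i^2p_i&\le\textstyle\frac12\sum_ix_i^2D_i,\\
\textstyle\sum_{i\in P}a_i^2&\le\textstyle\sum_{i\in P}\max\{x_i^2,\frac49\},&
\textstyle\sum_i\ch_i&\le\textstyle\sum_{i\in P}\theta_i^2\,T(N+\frac12D_i).
\end{align*}
For the first, let $\Sigma:=p_1p_2+p_1p_3+p_2p_3$, so that $\Sigma\ge(p_1+p_2+p_3)\Sigma\ge9p_1p_2p_3$. The left-hand side is $2\Sigma$, while $D_i^2\ge4p_jp_h$ gives $\sum_iD_i^2(1-p_i)\ge4\Sigma-12p_1p_2p_3\ge\frac83\Sigma$. The second follows from $a_i^2\le\frac12(x_j^2+x_h^2)$, and so does the third if $|P|=3$. If $|P|<3$, then $a_i<\frac23$ for each $i\in P$, because $e_j$ or $e_h$ is a ``$-$'' edge. The fourth follows from $T-y_jy_h=Ta_i-p_jp_h\le T(N+p_i)$ and $\theta_j\theta_h\le\frac12(\theta_j^2+\theta_h^2)$.

Consequently, $\sum_i(\sur_i-\ch_i)$ is at least a sum of three terms, one for each edge. We drop the index $i$. The term of a ``$-$'' edge is
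\[
D-\tfrac34D^2(x+T)-\tfrac23x^2TD\ge D(1-D-T)\ge0.
\]
The term of a ``$+$'' edge is
\[
NT\big(1-\theta^2-\tfrac43\max\{x^2,\tfrac49\}\big)+\tfrac43x^2(T+D)-\tfrac34D^2(x+T)-\big(\tfrac12\theta^2+\tfrac23x^2\big)TD .
\]
Fix $x$ and $T$, and substitute $N=x-D$. The expression is concave in $D\in[0,x]$, so we check the two endpoints.
\begin{itemize}
\item At $D=0$, it equals $xT(1+\frac43x-\theta^2-\frac43\max\{x^2,\frac49\})$. For $x\ge\frac23$, the last factor is at least $\frac13+\frac43(x-x^2)>0$. For $x\le\frac23$, we use $\theta^2\le\sqrt2\,x$ to see that it is at least $\frac{11}{27}+(\frac43-\sqrt2)x>0$.
\item At $D=x$, we use $\theta^2\le3x^2$ to see that it is at least $x^2(\frac7{12}(x+T)-\frac{13}6xT)$. This is nonnegative, because $x+T\le1$ implies $xT\le\frac14(x+T)$.
\end{itemize}

\textbf{Case 2. At least two edges are blocked.}
Say $e_1$ and $e_2$ are blocked. All charges vanish, and $\sur_3=0$. For pivots $1$ and $2$, the opposite edge has sign ``$-$'' and $J=0$, so the surplus is nonnegative.

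\textbf{Case 3. Only $e_1$ is blocked, and another edge has sign ``$-$''.}
Say this edge is $e_3$. All charges vanish. Since $T+D_1\ge y_3>\frac13$, we have $\sur_1=3y_1(T+D_1)-T\ge0$. Moreover, $\sur_3=y_2$, and $\sur_2\ge y_3(x_2-1)=-y_2y_3$ for either sign of $e_2$. The sum is nonnegative.

\textbf{Case 4. The edge $e_1$ is blocked, and $e_2$ and $e_3$ have sign ``$+$''.}
Let $\gamma:=\theta_2\theta_3\le\frac23$, $\bar y:=\frac12(y_2+y_3)$, and $d:=|x_2-x_3|$. Then
\[
T_0:=\max\{0,2\bar y-1\}\le T\le\min\{\bar y,\tfrac13\},
\]
and in particular $\bar y\le\frac23$. We have $\sur_1\ge3T(2\bar y-T)-T$, $\sur_2\ge y_3(\frac43x_2^2-y_2)$, and $\sur_3\ge y_2(\frac43x_3^2-y_3)$. Only $\ch_1$ can be nonzero. It thus suffices to show that
\[
F(T):=3T(2\bar y-T)-T-2y_2y_3+\tfrac43(x_2^2y_3+x_3^2y_2)-\gamma(T-y_2y_3)\ge0 .
\]
We will use $y_2y_3\le\bar y^2$ together with
\begin{equation}\label{eq:sym}
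x_2^2y_3+x_3^2y_2=d^2+2\bar y\,x_2x_3=2\bar y(1-\bar y)^2+\big(1-\tfrac{\bar y}2\big)d^2.
\end{equation}

For $\tau\ge y_2y_3$, replacing $\gamma$ by $\frac23$ does not increase $F(\tau)$. For such $\tau$, we therefore have
\[
F(\tau)\ge g(\tau):=3\tau(2\bar y-\tau)-\tfrac53\tau-\tfrac43\bar y^2+\tfrac83\bar y(1-\bar y)^2 .
\]
Let $T_1:=\min\{\bar y,\frac19(2+3\bar y)\}$. The interval $[T_0,T_1]$ contains $T$. It also contains $y_2y_3$, because $\bar y^2\le\frac19(2+3\bar y)$ for $\bar y\le\frac23$. The concave function $g$ is nonnegative on this interval, as its endpoint values show:
\begin{align*}
g(T_0)&=\tfrac43\bar y(1-2\bar y)(2-\bar y)&&\text{if }\bar y\le\tfrac12,\\
g(T_0)&=\tfrac43(1-\bar y)^2(2\bar y-1)&&\text{if }\bar y\ge\tfrac12,\\
g(T_1)&=\tfrac13\bar y(1-\bar y)(3-8\bar y)&&\text{if }\bar y\le\tfrac13,\\
g(T_1)&=\tfrac1{27}(72\bar y^3-135\bar y^2+81\bar y-14)&&\text{if }\bar y\ge\tfrac13.
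\end{align*}
The last expression has derivative $(2\bar y-1)(4\bar y-3)$. Its minimum on $[\frac13,\frac23]$ is thus attained at an endpoint, and the endpoint values are $\frac2{81}$ and $\frac4{81}$.

This proves $F(T)\ge0$ when $T\ge y_2y_3$, and it also proves $F(y_2y_3)\ge0$. Since $F$ is concave, it remains to show that $F(T_0)\ge0$. Let $\xi:=x_2+x_3$.

Suppose first that $\xi\le1$. Then $T_0=1-\xi$, and~\eqref{eq:sym} gives $F(T_0)=\frac43d^2+x_2x_3(\gamma-\frac13(4\xi-2))$. As $x_2x_3\le\frac14$, it is enough to verify
\[
\gamma+\tfrac{16}3d^2\ge\tfrac13(4\xi-2).
\]
\begin{itemize}
\item If $\theta_2^2=\theta_3^2=\frac23$, then $\gamma=\frac23$ and the inequality is immediate.
\item If $\theta_2^2,\theta_3^2<\frac23$, then $\gamma=3x_2x_3=\frac34(\xi^2-d^2)$. The left-hand side is at least $\frac23\xi^2\ge\frac23(2\xi-1)$.
\item Otherwise, $\gamma=\sqrt2\min\{x_2,x_3\}=(\xi-d)/\sqrt2$. Minimizing over $d$ shows that the left-hand side is at least $\xi/\sqrt2-\frac3{128}$. This exceeds $\frac13(4\xi-2)$ at $\xi=1$, and hence for all $\xi\le1$.
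\end{itemize}

Finally, suppose that $\xi>1$, so that $T_0=0$. If $y_2y_3=0$, then $F(0)\ge0$ trivially. Otherwise,
\[
\frac{F(0)}{y_2y_3}=\gamma-2+\frac43\left(\frac{x_2^2}{1-x_2}+\frac{x_3^2}{1-x_3}\right),
\]
which is nondecreasing in $x_3$. Lowering $x_3$ to $1-x_2$ reduces the claim to the case $\xi=1$, which was settled above.
\end{proof}

\end{document}
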